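# Equivalent kernels and optimal grouping of covariate values in nonparametric regression for clustered data

Claude

*Autonomous unpublished manuscript*

## Summary

The asymptotic variance of the generalised least squares smoothing spline for clustered data involves the covariates only through their marginal densities (Lin et al., 2004). This suggests that it does not matter which covariate values share a cluster. We ask whether an experimenter who chooses the values can beat random grouping. We assume Gaussian errors, a fixed cluster size and a known covariance matrix that does not depend on the covariate. For estimating the curve or a derivative, we find the exact asymptotic minimum over all designs of two integrated risks: the mixed model risk of the spline, and the minimax risk over a Sobolev ball.

For dependent errors, random grouping is asymptotically optimal if and only if the order of smoothness is one and all partial correlations are nonnegative. At higher orders, the negative lobes of the equivalent kernel can be exploited by placing members of a cluster a few bandwidths apart. The best design drawn from a law that does not change with the sample size needs asymptotically at most $2\pi^2/9$ times as many clusters as the optimal design. For the minimax risk this constant is sharp when the cluster size and the orders of smoothness and differentiation are unrestricted. With nonnegative partial correlations, no design brings the asymptotic mixed model risk of the cubic spline estimator of the curve below $\tanh\pi=0.996\ldots$ times its value under random grouping.

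*Some key words:* Block design; Clustered data; Equivalent kernel; Minimax risk; Optimal design; Pinsker's constant; Smoothing spline regression.

## 1. Introduction

Much is known about how to use within-cluster correlation when estimating a regression curve. Conventional kernel estimators do not benefit from it (Lin & Carroll, 2000), whereas smoothing splines (Welsh et al., 2002) and the seemingly unrelated kernel estimator (Wang, 2003) do. Lin et al. (2004) linked the last two methods through the kernel of Silverman (1984). At a given bandwidth, their smallest variance is inversely proportional to $\sum_j\sigma^{jj}f_j(t)$, where $\sigma^{jk}$ is an element of the inverse covariance matrix and $f_j$ is the density of the $j$th covariate value in a cluster. Chen & Jin (2005) and Chen et al. (2008) give related results on local polynomials, including tied covariate values and linear minimax efficiency. In all this work the joint law of the covariates is given.

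The variance formula contains neither that joint law nor the off-diagonal $\sigma^{jk}$. When the covariate is a dose or stimulus assigned by the experimenter, three questions follow. Is the grouping of values into clusters really irrelevant to first order? If not, what is the best grouping? How much is lost by grouping at random?

The design literature answers neighbouring questions. For independent errors, the exact minimax risk is due to Pinsker (1980) and Nussbaum (1985), and the design density has been optimised by Müller (1984) and Efromovich (2007). For unstructured treatments and dependent errors, optimal designs are built from patterns of repeated treatments (Kiefer & Wynn, 1984; Martin & Eccleston, 1991; Kushner, 1997). Cheng (1995) and Atkins & Cheng (1999) treat parametric regression with random blocks, and Dette et al. (2018) choose sampling times for a series estimator under a correlated error process. A smooth curve offers a further possibility, which to our knowledge has not been studied: values in a cluster can be distinct but separated by a distance that shrinks with the bandwidth.

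We show in § 3 that such designs attain the smallest possible asymptotic risk, and we identify that risk. In § 4 we show that the signs of the equivalent kernel and of the partial correlations decide whether random grouping is optimal. Section 5 bounds the gain uniformly over cluster sizes and covariance matrices. Examples are given in § 6 and limitations are discussed in § 7. All proofs are in the Appendix.

## 2. The model, the risks and the designs

### 2.1. *The model*

There are $n$ clusters of size $m$, with

$$Y_{ij}=\theta(T_{ij})+\varepsilon_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,m).\tag{1}$$

The vectors $\varepsilon_i$ are independent $N(0,\Sigma)$. The matrix $\Sigma$ is known and positive definite, with inverse $(\sigma^{jk})$. Both $m$ and $\Sigma$ stay fixed as $n\to\infty$. The design $T=(T_{ij})$ may be any array of points in $[0,1]$.

Fix integers $0\le\nu<p$. We estimate $\theta^{(\nu)}$ under integrated squared error on $[0,1]$, and write $J(\theta)=\int_0^1|\theta^{(p)}|^2$.

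### 2.2. *Two measures of risk*

The generalised least squares smoothing spline $\hat\theta_S$ minimises

$$\sum_{i=1}^n\{Y_i-\theta(T_i)\}^{\rm T}\Sigma^{-1}\{Y_i-\theta(T_i)\}+J(\theta).\tag{2}$$

This is the estimator of Lin et al. (2004) with the true covariance and $\lambda=1/n$. It is the best linear unbiased predictor when $\theta$ is a fixed polynomial of degree less than $p$ plus a $(p-1)$-fold integrated standard Brownian motion (Wahba, 1978). The *spline risk* is the integrated mean squared error of $\hat\theta_S^{(\nu)}$ in this mixed model, given $T$. It is taken to be infinite if there are fewer than $p$ distinct design points.

The *minimax risk* is the infimum, over all estimators, of the largest integrated mean squared error over $\{\theta:J(\theta)\le1\}$, again given $T$. Other scales for the Brownian motion, or other radii for the ball, amount to rescaling $\Sigma$.

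To treat the two risks together, put $w(\omega)=(1-|\omega|^{p-\nu})_+$ and use the following notation.

| | Spline risk | Minimax risk |
|---|---|---|
| $a(\omega)$ | $\omega^{2\nu}$ | $\omega^{2\nu}w^2(\omega)$ |
| $b(\omega)$ | $\omega^{2p}$ | $0$ |
| $\alpha$ | $1-(2\nu+1)/(2p)$ | $2(p-\nu)/(2p+1)$ |
| $C$ | $(2\pi)^{-1}\int a/(1+b)$ | $\min_{x>0}\{x^{2(p-\nu)}+(2\pi)^{-1}x^{-2\nu-1}\int a\}$ |
| Fourier transform of $K$ | $(1+\omega^{2p})^{-1}$ | $w(\omega)$ |

Integrals in $\omega$ are over the real line. The kernel $K$ is Silverman's in the first case and Pinsker's in the second.

For either risk $R(T)$, define the *information per cluster* $\mathcal I_n(T)$ by

$$R(T)=C\{n\,\mathcal I_n(T)\}^{-\alpha}.\tag{3}$$

If one sequence of designs has twice the limiting information of another, it needs half as many clusters for the same risk.

### 2.3. *Static and lagged designs*

A design is *static* if $T_1,\dots,T_n$ are drawn independently from a law on $[0,1]^m$ that does not depend on $n$. *Random grouping* is the static design in which all the $T_{ij}$ are independent and uniform.

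A *pattern* consists of a partition of $\{1,\dots,m\}$ into blocks, together with real offsets $x_1,\dots,x_m$. Write $j\sim k$ if $j$ and $k$ share a block. We identify the pattern with its array of lags, $d_{jk}=x_j-x_k$ for $j\sim k$ and $d_{jk}=\infty$ otherwise.

Let $\xi$ be a probability law on patterns. The *lagged design* with law $\xi$ and scale $h$ generates each cluster independently as follows. Draw a pattern from $\xi$, give each block $B$ an independent uniform anchor $U_B$, and set

$$T_{ij}=U_B+hx_j\pmod 1\qquad(j\in B).$$

With the convention $\cos(\omega\cdot\infty)=0$, the *spectrum* of $\xi$ is

$$s_\xi(\omega)=E_\xi\sum_{j,k}\sigma^{jk}\cos(\omega d_{jk}).\tag{4}$$

It measures the information that a cluster carries about a sinusoid of frequency $\omega/h$.

## 3. The smallest asymptotic risk over all designs

For a positive function or constant $s$, let

$$\Phi(s)=\int\frac{a(\omega)}{s(\omega)+b(\omega)}\,d\omega .\tag{5}$$

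Let $I(\xi)$ be the constant for which $\Phi\{I(\xi)\}=\Phi(s_\xi)$, and define

$$I_0=\sum_j\sigma^{jj},\qquad I_1=\max_{\text{partitions}}\ \sum_{j\sim k}\sigma^{jk},\qquad I_*=\sup_\xi I(\xi).$$

The sum defining $I_1$ is over ordered pairs and includes $j=k$. Of these three numbers, only $I_*$ depends on $p$, $\nu$ and the choice of risk.

**Proposition 1.** *The following hold for either risk.*

(i) *The supremum $I_*$ is attained, and $\sup_T\mathcal I_n(T)\to I_*$; that is,*

$$\inf_T R(T)=\{1+o(1)\}\,C(nI_*)^{-\alpha}.$$

*For the minimax risk this remains true if randomised sequential designs are allowed, in which each covariate value may depend on all earlier responses and the risk is unconditional.*

(ii) *The lagged design with law $\xi$ has $\mathcal I_n(T)\ge I(\xi)-o_p(1)$. Here $h=n^{-1/(2p)}$ for the spline risk, while for the minimax risk $h$ minimises*

$$h^{2(p-\nu)}+\Phi(s_\xi)/(2\pi nh^{2\nu+1}).\tag{6}$$

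(iii) *Every static design has $\mathcal I_n(T)\le I_1+o_p(1)$. If each pair of covariate values in a cluster has a joint density, then $\mathcal I_n(T)\le I_0+o_p(1)$. The first bound is attained by giving each block of a best partition one independent uniform value. The second is attained by random grouping.*

*Remark 1.* The number $I_0$ is the quantity $\sum_j\sigma^{jj}f_j(t)$ of Lin et al. (2004) for uniform marginals. The number $I_1$ is the counterpart of the classical criterion for unstructured treatments. Computing it is an instance of the kernel clustering problem of Khot & Naor (2009). The difference $I_*-I_1$ is the additional gain from lags on the scale of the bandwidth.

*Remark 2.* For the minimax risk, $I(\xi)$ is a weighted harmonic mean of $s_\xi$, as in Pinsker's (1980) theory for stationary noise. Grouping thus lets the experimenter choose the noise spectrum from a convex set. The bound is attained by applying a nonrandom linear filter to the spline (2).

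## 4. Negative lobes of the equivalent kernel and the optimality of random grouping

Define

$$\kappa_\xi(d)=\int\frac{a(\omega)\cos(\omega d)}{\{s_\xi(\omega)+b(\omega)\}^2}\,d\omega,\qquad \kappa_\xi(\infty)=0.\tag{7}$$

When $s_\xi$ is constant, $\kappa_\xi$ is the autocorrelation function $\int K^{(\nu)}(t)K^{(\nu)}(t+d)\,dt$, up to positive rescaling of both axes. Part (i) below is an equivalence theorem in the manner of Kiefer (1974).

**Proposition 2.** *The following hold for either risk.*

(i) *We have $I(\xi)=I_*$ if and only if $\xi$ is concentrated on the patterns that maximise $\sum_{j,k}\sigma^{jk}\kappa_\xi(d_{jk})$.*

(ii) *We have $I_*=I_0$ if and only if either $\Sigma$ is diagonal, or $p=1$ and $\sigma^{jk}\le0$ for all $j\ne k$.*

(iii) *If $p\ge2$, then $I_*>I_1$ unless $I_1=1^{\rm T}\Sigma^{-1}1$.*

*Remark 3.* The condition $\sigma^{jk}\le0$ says that all partial correlations are nonnegative. It holds for exchangeable and first-order autoregressive errors with positive correlation. For such errors random grouping is asymptotically optimal for the linear spline, whose kernel is positive. It is never optimal for the cubic spline.

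*Remark 4.* The value $1^{\rm T}\Sigma^{-1}1$ is the information when all members of a cluster receive the same uniform covariate value. By (iii), for $p\ge2$ either this design is optimal or no static design is. The first case occurs, for example, when every $\sigma^{jk}\ge0$, because then $s_\xi\le1^{\rm T}\Sigma^{-1}1$.

## 5. The size of the gain

### 5.1. *Arbitrary covariance matrices*

Let $I_\infty$ be the maximum of $z^*\Sigma^{-1}z$ over complex vectors with $|z_1|=\dots=|z_m|=1$.

**Proposition 3.** (i) *For either risk and all $m$, $\Sigma$, $p$ and $\nu$,*

$$I_0\le I_1\le I_*\le I_\infty\le\min\Big(mI_0,\ \frac{2\pi^2}{9}\,I_1\Big).$$

(ii) *For either risk and given $m$, $p$ and $\nu$, the supremum of $I_*/I_0$ over $\Sigma$ is $m$. For the minimax risk, $I_*\to I_\infty$ as $\nu=p-1\to\infty$, and the supremum of $I_*/I_1$ over $m$, $\Sigma$, $p$ and $\nu$ is $2\pi^2/9$.*

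(iii) *If $p=2$ and $\nu=0$, then $I_*\le1.22\,I_1$ for the spline risk and $I_*\le1.12\,I_1$ for the minimax risk, for all $m$ and $\Sigma$.*

Random grouping can therefore lose a factor as large as the cluster size. Tying the right members of each cluster recovers all but a universal factor, and does so without knowledge of $n$, $p$ or $\nu$.

### 5.2. *Nonnegative partial correlations*

Let $G(\rho)$ be the value of $I_*/I_0$ for clusters of size two with equal variances and correlation $\rho$. Put

$$\bar\rho=1-1^{\rm T}\Sigma^{-1}1/I_0 .$$

The graph of $\Sigma^{-1}$ joins $j\neq k$ when $\sigma^{jk}\ne0$.

**Proposition 4.** *Suppose that $\sigma^{jk}\le0$ for all $j\ne k$, so that $I_1=I_0$ and $0\le\bar\rho<1$.*

(i) *For either risk, $I_*/I_0\le G(\bar\rho)\le1+\bar\rho$. The first inequality is an equality if the graph of $\Sigma^{-1}$ is bipartite.*

(ii) *Let $\nu=0$. For the spline risk with $p=2$, the limiting ratio of the optimal risk to the risk under random grouping satisfies*

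$$(I_0/I_*)^{3/4}\ \ge\ \tanh\pi=0.99627\ldots .\tag{8}$$

*For the minimax risk with any $p$, we have $I_0/I_*\ge\int K_+^2/\int K^2$, where $K_+=\max(K,0)$.*

(iii) *Consider the spline risk with $p=2$, $\nu=0$, $m=2$ and equal variances. For all sufficiently small $\rho>0$, an optimal $\xi$ separates every pair by the same distance $d_\rho(nI_0)^{-1/4}$. As $\rho\to0$, $d_\rho\to2^{1/2}y_0\approx5.26$, where $y_0$ is the root of $\tan y=y/(y+2)$ in $(\pi,3\pi/2)$.*

*Remark 5.* For first-order autoregressive errors with positive correlation the graph is a path. Part (i) then reduces the problem for any $m$ to that for pairs. An optimal design alternates between two covariate values within each cluster.

*Remark 6.* In (iii), $(nI_0)^{-1/4}$ is the effective bandwidth of Lin et al. (2004). The limiting lag is the bottom of the first negative lobe of $K*K$.

## 6. Examples

*The curve, with pairs.* Take the spline risk with $p=2$ and $\nu=0$, and rescale so that $I_0=1$. Give a fraction $r/\rho$ of the pairs the lag $d$ and group the others at random, so that $s_\xi=1-r\cos(d\omega)$. Let $K_j$ be the $j$-fold convolution of $K$. Differentiating $(c+\omega^4)^{-1}$ with respect to $c$ gives

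$$K_2(t)=\tfrac14K(0)e^{-y}\{3\cos y+(3+2y)\sin y\},\qquad K_3(t)=\tfrac78K_2(t)-\tfrac18tK_2'(t),\tag{9}$$

where $y=|t|/2^{1/2}$. For $D\ge1$ and $|z|\le r<1$, we have $(D-z)^{-1}\le D^{-1}+zD^{-2}+z^2D^{-3}/(1-r)$. Hence

$$\frac{\Phi(s_\xi)}{\Phi(1)}\le1+r\frac{K_2(d)}{K(0)}+\frac{r^2}{1-r}\,\frac{K_3(0)+K_3(2d)}{2K(0)}.$$

At $d=5.26$ the two ratios on the right are below $-0.0497$ and $0.3302$. With $r=0.07$ the bound is below $0.9983$. Together with (8), this shows that the largest possible reduction in risk lies between $0.17\%$ and $0.38\%$ for every $\rho\ge0.07$.

*The slope, with pairs.* Take the minimax risk with $p=2$ and $\nu=1$. For $\rho\ge0.6$ we may choose $s_\xi=I_0\{1-0.6\cos(2\pi\omega)\}$. Now

$$\frac1{1-0.6\cos y}=\frac54\Big(1+2\sum_{j\ge1}3^{-j}\cos jy\Big),\qquad 30\int_0^1\omega^2(1-\omega)^2\cos(2\pi j\omega)\,d\omega=-\frac{45}{\pi^4j^4}.$$

It follows that

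$$\frac{I_0}{I(\xi)}=\frac54\Big(1-\frac{90}{\pi^4}\sum_{j\ge1}\frac{1}{3^jj^4}\Big)=0.856\ldots .$$

Random grouping thus needs at least $16\%$ more clusters than the optimal design. By Proposition 4(i), the same holds for the autoregressive covariance simulated by Lin et al. (2004), which has $m=3$, $\rho=0.6$ and $\bar\rho=5/7$.

*An unstructured covariance.* Those authors also used unit variances with $\rho_{12}=\rho_{23}=0.8$ and $\rho_{13}=0.5$. All the correlations are positive, but $\sigma^{13}=14/11>0$. Here $I_0=147/11$ and $I_1=175/11$, so repeating the first covariate value on the third occasion raises the information by $19\%$. Since $1^{\rm T}\Sigma^{-1}1=15/11$, Proposition 2(iii) shows that a lagged design does strictly better still when $p\ge2$.

## 7. Discussion

For a cubic spline estimate of the curve with nonnegative partial correlations, random grouping is so close to optimal that there is little reason to depart from it. Deliberate grouping matters when some partial correlations are negative or when a derivative is the target.

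In general the optimal law $\xi$ is characterised by Proposition 2(i) and is not given in closed form. We do not claim that the constants in Propositions 3(iii) and 4(ii) are sharp. As in Lin et al. (2004), the covariance is attached to positions within a cluster. Our results do not cover a covariance that changes with the chosen covariate values, as it would if those values were visit times in a continuous-time error process.

## Appendix

### *Proofs*

*Notation.* Norms and inner products are those of $L^2$, quadratic forms are extended to complex functions, and $c$ denotes a positive constant that may change from line to line. Let $H$ be the Sobolev space of order $p$ on $[0,1]$. Call $u\in H$ periodic if $u^{(r)}(0)=u^{(r)}(1)$ for all $r<p$. Put $e_l(t)=\exp(2\pi{\rm i}lt)$, $u_l=\langle u,e_l\rangle$ and

$$Q_T(u)=\sum_iu(T_i)^*\Sigma^{-1}u(T_i),\qquad q_l=\frac{Q_T(e_l)}n=\frac1n\sum_i\sum_{j,k}\sigma^{jk}\cos\{2\pi l(T_{ij}-T_{ik})\}.$$

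Give the blocks of a pattern independent uniform phases $\phi_B$, and put $z_j=\exp\{{\rm i}(\omega x_j+\phi_B)\}$ for $j\in B$. Then

$$s_\xi(\omega)=E(z^*\Sigma^{-1}z).\tag{A1}$$

Thus every $s_\xi$ and every $q_l$ takes values in $[c_1,c_2]$, where $c_1$ and $c_2$ are $m$ times the extreme eigenvalues of $\Sigma^{-1}$. Each $s_\xi$ is even and continuous.

*Attainment of $I_*$, and proof of Proposition 2(i).* Regard $\mathbb R\cup\{\infty\}$ as the one-point compactification of the line. A limit of lag arrays is a lag array: finiteness of the limiting $d_{jk}$ is an equivalence relation, and $d_{jk}+d_{kl}=d_{jl}$ within its classes. The set of patterns is therefore compact, and so is the set of laws $\xi$ under weak convergence.

Let $\psi_\xi(d)=\sum_{j,k}\sigma^{jk}\kappa_\xi(d_{jk})$. This is a continuous function of the pattern, by the Riemann–Lebesgue lemma. Convexity gives

$$\Phi(s_{\xi'})\ge\Phi(s_\xi)-\int\frac{a\,(s_{\xi'}-s_\xi)}{(s_\xi+b)^2}=\Phi(s_\xi)-(E_{\xi'}\psi_\xi-E_\xi\psi_\xi).\tag{A2}$$

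Letting $\xi'\to\xi$ shows that $\Phi(s_\xi)$ is lower semicontinuous in $\xi$, so its minimum is attained. The linear term in (A2) is the derivative of $\Phi$ along the segment from $\xi$ to $\xi'$. Hence $\xi$ is a minimiser if and only if $E_{\xi'}\psi_\xi\le E_\xi\psi_\xi$ for all $\xi'$. This is Proposition 2(i). ∎

The first lemma reduces arbitrary designs to patterns. Let

$$F(\omega,s)=\frac{\omega^{2\nu}}{s+1/g(\omega)},\qquad S_h(T)=2\pi h\sum_lF(2\pi lh,q_l).$$

Here either $g(\omega)=\omega^{-2p}$, or $g$ is smooth, even, nonnegative and compactly supported, with $F=0$ where $g=0$. In both cases $F$ is convex in $s$. Moreover, $F$ and its partial derivatives $F_\omega$, $F_s$ and $F_{s\omega}$ are bounded in modulus by $c/(1+\omega^2)$ for $s\in[c_1,c_2]$.

**Lemma A1.** (a) *As $h\to0$, uniformly in $n$ and $T$,*

$$S_h(T)\ge\inf_\xi\int F\{\omega,s_\xi(\omega)\}\,d\omega-o(1).$$

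(b) *For a static design with law $P$, put $I_P=\sum_{j,k}\sigma^{jk}\,{\rm pr}(T_{1j}-T_{1k}\in\mathbb Z)$. As $h\to0$ and $n\to\infty$,*

$$S_h(T)\ge\int F(\omega,I_P)\,d\omega-o_p(1).$$

*Proof.* (a) View $[0,1]$ as a circle. Choose a cluster at random and cut the circle into two halves at a uniformly random position. Members of the cluster in the same half form a block, and their offsets are their positions along that half, divided by $h$. Let $\xi$ be the law of this pattern.

Two points with signed circular difference $d\in[-\frac12,\frac12]$ lie in the same half with probability $1-2|d|$. On this interval we have the Fourier expansion

$$(1-2|d|)e^{{\rm i}\omega d}=\sum_l\varphi(\omega-2\pi l)e^{2\pi{\rm i}ld},\qquad\varphi(y)=8y^{-2}\sin^2(y/4),$$

where $\sum_l\varphi(\omega-2\pi l)=1$ and $\int\varphi=2\pi$. Taking real parts gives

$$s_\xi(h\omega)=\sum_l\varphi(\omega-2\pi l)\,q_l.$$

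By Jensen's inequality,

$$\int F\{\omega,s_\xi(\omega)\}\,d\omega\le\int\varphi(y)\,h\sum_lF(2\pi lh+hy,q_l)\,dy.$$

By the bounds on $F$ and $F_\omega$, the right side differs from $S_h(T)$ by at most $c\int\varphi(y)\min(1,h|y|)\,dy$. This tends to zero.

(b) Put $k_h(d)=2\pi h\sum_lF_s(2\pi lh,I_P)\cos(2\pi ld)$. These functions are uniformly bounded, and summation by parts gives $k_h(d)=O(h)$ for each $d\notin\mathbb Z$. By convexity,

$$S_h(T)\ge2\pi h\sum_lF(2\pi lh,I_P)+\frac1n\sum_i\Big\{\sum_{j,k}\sigma^{jk}k_h(T_{ij}-T_{ik})-I_Pk_h(0)\Big\}.$$

The first term is a Riemann sum for $\int F(\omega,I_P)\,d\omega$. The second has variance $O(1/n)$, and its mean tends to zero by dominated convergence. ∎

For a lagged design put $Q(u)=E\{Q_T(u)\}/n$. Averaging over the anchors gives

$$Q(u)=\sum_l\bar q_l|u_l|^2,\qquad\bar q_l=s_\xi(2\pi lh)\quad(l\ne0),\qquad\bar q_0=1^{\rm T}\Sigma^{-1}1.\tag{A3}$$

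**Lemma A2.** *For lagged designs with any sequence of scales, $Q_T+J\ge\{1-o_p(1)\}(nQ+J)$ as quadratic forms on $H$.*

*Proof.* We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Suppose independent nonnegative definite $N\times N$ matrices have norms at most $A$ and expectations summing to the identity. Then, for $0<\epsilon<1$, their sum is within $\epsilon$ of the identity in norm with probability at least $1-2N\exp\{-\epsilon^2/(3A)\}$.

Let $\mathcal V$ be the piecewise polynomials of degree less than $p$ on $M=\lceil n^{3/4}\rceil$ equal cells. On $\mathcal V$ we have $\sup|v|^2\le cM\|v\|^2\le cMQ(v)$. We may thus take $N=pM$ and $A=cM/n$. With probability tending to one,

$$(1-\epsilon)nQ\le Q_T\le(1+\epsilon)nQ\quad\text{on }\mathcal V.$$

Applied to indicators, this also shows that each cell contains at most $cn/M$ design points.

For $u\in H$ let $v\in\mathcal V$ be its cellwise Taylor polynomial. On a cell $\Delta$ we have $\sup_\Delta|u-v|^2\le M^{1-2p}\int_\Delta|u^{(p)}|^2$. Hence

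$$Q_T(u-v)+nQ(u-v)\le cnM^{-2p}J(u)=o(1)J(u).$$

The triangle inequality now gives $\{nQ(u)\}^{1/2}\le(1-\epsilon)^{-1/2}Q_T(u)^{1/2}+o(1)J(u)^{1/2}$, uniformly in $u$. Since $\epsilon$ is arbitrary, the result follows. ∎

*Proof of Proposition 1.* The number $I_P$ is an average of partition sums, so $I_P\le I_1$. It equals $I_0$ when pairs have densities. The two designs named in (iii) are lagged designs with zero offsets and constant spectra $I_1$ and $I_0$. It therefore suffices to prove (ii), together with the lower bounds on risk that correspond to $I_*$ and $I_P$.

*Step 1: the spline risk.* In the mixed model, the mean squared error of the spline for a continuous linear functional $\phi$ is $\sup_{u\in H}|\phi(u)|^2/(Q_T+J)(u)$. Equivalently, its error covariance is the reproducing kernel of $Q_T+J$; see Wahba (1990, Ch. 1 and 5). By Parseval's identity,

$$R(T)=\sum_l\sup_{u\in H}\frac{|\langle u^{(\nu)},e_l\rangle|^2}{(Q_T+J)(u)}=\sum_r\|v_r^{(\nu)}\|^2,\tag{A4}$$

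where $(v_r)$ is any basis of $H$ orthonormal for $Q_T+J$.

Take $h=n^{-1/(2p)}$ and $g=\omega^{-2p}$. Choosing $u=e_l$ in the $l$th term gives

$$R(T)\ge S_h(T)/(2\pi nh^{2\nu+1}).\tag{A5}$$

For a constant $I$ we have $\Phi(I)/(2\pi nh^{2\nu+1})=C(nI)^{-\alpha}$. Both lower bounds now follow from Lemma A1.

For a lagged design, Lemma A2 bounds $R(T)$ by $1+o_p(1)$ times the expression (A4) for the form $nQ+J$. By (A3), the $e_l$ are an orthogonal basis of the periodic subspace for this form. They contribute

$$\sum_l\frac{(2\pi l)^{2\nu}}{n\bar q_l+(2\pi l)^{2p}}=\{1+o(1)\}\frac{\Phi(s_\xi)}{2\pi nh^{2\nu+1}}.$$

The periodic subspace has codimension $p$. By the interpolation inequality $h^{2\nu}\|u^{(\nu)}\|^2\le c\{\|u\|^2+h^{2p}J(u)\}$, each of the remaining $p$ basis functions contributes at most $c/(nh^{2\nu})$. This is negligible, which proves (ii).

*Step 2: lower bounds for the minimax risk.* Let $s_*$ be an optimal spectrum or, for a static design, the constant $I_P$. Put $g_*=w/\{s_*(1-w)\}$, and define $h$ by

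$$2\pi nh^{2p+1}=\int\omega^{2p}g_*.$$

Choose a smooth even $g$ with $0\le g\le g_*$ and compact support in $\{0<|\omega|<1\}$. Give $\theta$ the Gaussian prior under which the coefficients of $2^{1/2}\cos(2\pi lt)$ and $2^{1/2}\sin(2\pi lt)$, for $l\ge1$, are independent with mean zero and variance $g(2\pi lh)/n$.

For any design, sequential or not, the likelihood is proportional to the product of the $N(0,\Sigma)$ densities at $Y_i-\theta(T_i)$. Indeed, given the randomisation, the map from errors to responses is triangular and preserves Lebesgue measure. The posterior is therefore Gaussian on the support of the prior, with precision form

$$Q_T(u)+n\sum_l|u_l|^2/g(2\pi lh)$$

at the realised design. The argument for (A5) shows that the posterior risk is at least $S_h(T)/(2\pi nh^{2\nu+1})$.

Under the prior, $J(\theta)$ is a weighted sum of independent $\chi^2_1$ variables. The weights are $O(h)$ and the mean tends to $\int\omega^{2p}g/\int\omega^{2p}g_*<1$. Hence ${\rm pr}\{J(\theta)>1\}=O(e^{-c/h})$.

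Project any estimator onto the closed convex set of $\nu$th derivatives of periodic, mean-zero functions with $J\le1$. For $\theta$ drawn from the prior, this does not increase the loss when $J(\theta)\le1$. Otherwise the resulting loss is at most $\{1+J(\theta)^{1/2}\}^2$. Thus the minimax risk is at least the Bayes risk minus $O(e^{-c/h})$, uniformly over designs.

Apply Lemma A1, and then let $g\to g_*$ pointwise. The integrals of $F$ converge uniformly over spectra, by dominated convergence. At $g=g_*$,

$$F(\omega,s_*)=\frac{\omega^{2\nu}w}{s_*}=\frac a{s_*}+\omega^{2p}g_*,\qquad F_s(\omega,s_*)=-\frac a{s_*^2}.$$

When $s_*$ is optimal, Proposition 2(i) gives $\int a(s_\xi-s_*)/s_*^2\le0$ for every $\xi$. By convexity, the infimum in Lemma A1(a) is then attained at $s_*$. In both cases the resulting lower bound is asymptotic to

$$\frac{\Phi(s_*)+\int\omega^{2p}g_*}{2\pi nh^{2\nu+1}}=\frac{\Phi(s_*)}{2\pi nh^{2\nu+1}}+h^{2(p-\nu)}.$$

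By the definition of $C$, this is at least $C(nI_*)^{-\alpha}$ or $C(nI_P)^{-\alpha}$, respectively.

*Step 3: the upper bound for the minimax risk.* Let $h$ minimise (6), and condition on the lagged design. Suppose $J(\theta)\le1$.

By the normal equations for (2), the bias $\beta=E(\hat\theta_S)-\theta$ satisfies $(Q_T+J)(\beta)\le J(\theta)$. They also give

$${\rm var}\langle\hat\theta_S,f\rangle\le\sup_u|\langle u,f\rangle|^2/(Q_T+J)(u)\qquad(f\in L^2).$$

Lemma A2 and (A3) therefore give, for any Hilbert–Schmidt operator $L$ on $L^2$,

$$\|\beta\|^2=O_p(1/n),\qquad E\|L(\hat\theta_S-E\hat\theta_S)\|^2\le\frac{1+o_p(1)}n\sum_l\frac{\|Le_l\|^2}{\bar q_l},\tag{A6}$$

uniformly in $\theta$. Define $L_0e_l=(2\pi{\rm i}l)^\nu w(2\pi lh)e_l$. For periodic $u$ we have $\|L_0u-u^{(\nu)}\|^2\le h^{2(p-\nu)}J(u)$.

We correct $L_0$ at the boundary. For $0\le r<p$, let $B_r$ be the Bernoulli polynomial of degree $r+1$ divided by $(r+1)!$. It has mean zero and Fourier coefficients $-(2\pi{\rm i}l)^{-r-1}$ for $l\ne0$. Put $\gamma_r(\theta)=\theta^{(r)}(1)-\theta^{(r)}(0)$. Then $\theta_0=\theta-\sum_r\gamma_r(\theta)B_r$ is periodic and $J(\theta_0)\le J(\theta)$.

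The functions $\zeta_r=B_r^{(\nu)}-L_0B_r$ satisfy $\|\zeta_r\|^2\le ch^{2r+1-2\nu}$. For $r\ge\nu$ this follows from

$$\|\zeta_r\|^2=\sum_{l\ne0}|2\pi l|^{2\nu-2r-2}\min\{1,|2\pi lh|^{2(p-\nu)}\}.$$

For $r<\nu$, it follows because $B_r^{(\nu)}$ is bounded and $\|L_0B_r\|^2\le\sum_{0<|l|\le1/h}|2\pi l|^{2\nu-2r-2}$.

Fix $0<\epsilon<1$. Define $\hat\gamma_r(u)$ like $\gamma_r(u)$, after replacing $u$ on each of $[0,\epsilon h]$ and $[1-\epsilon h,1]$ by its $L^2$ projection onto polynomials of degree less than $p$. Scaling and Taylor's formula give

$$|\hat\gamma_r(u)|\le c(\epsilon h)^{-r-1/2}\|u\|,\qquad|\hat\gamma_r(\theta)-\gamma_r(\theta)|\le c(\epsilon h)^{p-r-1/2}.$$

Let $Lu=L_0u+\sum_r\hat\gamma_r(u)\zeta_r$. Then

$$L\theta-\theta^{(\nu)}=L_0\theta_0-\theta_0^{(\nu)}+\sum_r\{\hat\gamma_r(\theta)-\gamma_r(\theta)\}\zeta_r,$$

which has norm at most $(1+c\epsilon^{1/2})h^{p-\nu}$.

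For fixed $\epsilon$, both the operator norm of $L$ and the Hilbert–Schmidt norm of $L-L_0$ are $O(h^{-\nu})$. By (A6), $\|L\beta\|^2=O_p\{1/(nh^{2\nu})\}$, which is negligible. Also by (A6), the integrated variance of $L\hat\theta_S$ is at most $\{1+o_p(1)\}\Phi(s_\xi)/(2\pi nh^{2\nu+1})$.

Since $\epsilon$ is arbitrary, the minimax risk is at most $1+o_p(1)$ times the minimum of (6). That minimum is $C\{nI(\xi)\}^{-\alpha}$. ∎

*Proof of Proposition 2(ii) and (iii).* Let $\kappa$ be the function (7) for a constant spectrum, so that $\kappa(0)>0$. If $p=1$, then $\nu=0$. Up to scaling, $\kappa(d)$ is then $(1+|d|)e^{-|d|}$ for the spline risk and $(d-\sin d)/d^3$ for the minimax risk. Both are positive.

If $p\ge2$, the integrable function $\kappa$ takes negative values, as the following cases show.

- For $\nu\ge1$, its integral is zero because $a(0)=0$.
- For the minimax risk with $p=2$ and $\nu=0$, it is a positive multiple of $\{(3-d^2)\sin d-3d\cos d\}/d^5$, which is negative at $d=2\pi$.
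- In the remaining cases, its normalised Fourier transform is $1+o(\omega^2)$ at the origin. A nonnegative $\kappa$ would then be proportional to a probability density with variance zero, which is impossible.

Suppose that a partition with zero offsets is optimal. For two of its blocks $A$ and $B$, put $\sigma_{AB}=\sum_{j\in A,k\in B}\sigma^{jk}$. Joining them at lag $d$ changes $\psi_\xi$ by $2\sigma_{AB}\kappa(d)$. Part (i) therefore requires $\sigma_{AB}\kappa(d)\le0$ for all $d$.

For $p\ge2$ this forces every $\sigma_{AB}$ to vanish, so the partition sum equals $1^{\rm T}\Sigma^{-1}1$. This proves (iii). For the partition into singletons, the conditions $\sigma^{jk}\kappa(d)\le0$ for all $d$ and $j\ne k$ are also sufficient, by part (i). This proves (ii). ∎

In the remaining proofs we rescale $\Sigma$ freely. Multiplying $\Sigma^{-1}$ by a constant multiplies $I_*$ by the same constant. For the spline risk this follows by a change of variable in (5), because the set of spectra is closed under dilation of $\omega$.

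For real even $u\in L^2(\mathbb R)$ with Fourier transform $\hat u$, Plancherel's identity gives

$$\frac1{2\pi}\int\hat u^2s_\xi=E_\xi\sum_{j\sim k}\sigma^{jk}\int u(t)u(t+d_{jk})\,dt.\tag{A7}$$

Suppose that the right side is at most $I\|u\|^2$ for all $\xi$. For the minimax risk with $\nu=0$, the Cauchy–Schwarz inequality $(\int w\hat u)^2\le\Phi(s_\xi)\int\hat u^2s_\xi$ then yields

$$I/I_*\ge\langle K,u\rangle^2/(\|K\|^2\|u\|^2).\tag{A8}$$

*Proof of Proposition 3.* (i) The first two inequalities are immediate, and the third follows from (A1). Also $I_\infty\le c_2\le mI_0$.

For the last bound we use rounding to three arcs, a device of Goemans & Williamson (2004). Let $z_j=\exp({\rm i}x_j)$ attain $I_\infty$. Divide the unit circle into three equal arcs at a uniformly random rotation, and partition the indices by the arc that contains $z_j$. Let $\chi_l$ be the Fourier coefficients of the indicator of one arc, so that $|\chi_{\pm1}|^2=3/(4\pi^2)$. Write $z^l=(z_1^l,\dots,z_m^l)^{\rm T}$. Taking the expectation of the partition sum gives

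$$I_1\ge3\sum_l|\chi_l|^2(z^l)^*\Sigma^{-1}z^l\ge\frac9{2\pi^2}I_\infty,$$

where we kept only the terms $l=\pm1$.

(ii) If $\Sigma^{-1}$ is $11^{\rm T}$ plus $\epsilon$ times the identity, then $I_1/I_0\to m$ as $\epsilon\to0$.

For the minimax risk with $\nu=p-1\to\infty$, the probability density proportional to $a$ concentrates at $\omega=\pm1$. The one-block pattern with the offsets $x_j$ above has $s_\xi(\pm1)=I_\infty$. Hence $I_*\to I_\infty$.

It remains to make $I_\infty/I_1$ approach $2\pi^2/9$. The extremal partition is the planar propeller that appears in Khot & Naor (2009). Take $m\ge3$ and

$$\sigma^{jk}=\cos\{2\pi(j-k)/m\}+1(j=k).$$

The choice $z_j=\exp(2\pi{\rm i}j/m)$ gives $I_\infty\ge m^2/2$.

A sum of a given number of distinct $m$th roots of unity has largest modulus when the roots are consecutive, as is seen by projecting on the direction of the sum. For a partition, put $y_B=\pi|B|/m$, so that $\sum_By_B=\pi$. Its partition sum is

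$$m+\sum_B\Big|\sum_{j\in B}z_j\Big|^2\le m+\frac{\sum_B\sin^2y_B}{\sin^2(\pi/m)}.$$

Among four or more such angles, the two smallest sum to at most $\pi/2$. Merging them does not decrease $\sum\sin^2y_B$, because

$$\sin^2(x+y)-\sin^2x-\sin^2y=2\sin x\sin y\cos(x+y).$$

For at most three angles, the sum is at most $9/4$, by the classical inequality for the angles of a triangle. Thus $I_1\le m+9/\{4\sin^2(\pi/m)\}$. Letting $m\to\infty$ completes the proof.

(iii) Rescale so that $I_1=1$, and let $u$ be the indicator of $[-A,A]$. Then $\int u(t)u(t+d)\,dt/\|u\|^2$ is the probability that two points at distance $|d|$ share a cell of a randomly shifted grid of mesh $2A$. Hence (A7) is $\|u\|^2$ times an average of partition sums, and is at most $\|u\|^2$.

For the minimax risk take $A=3$. With ${\rm Si}$ denoting the sine integral, (A8) gives

$$I_*\le\frac{4\pi}{5\{{\rm Si}(3)-(\sin3-3\cos3)/9\}^2}=1.112\ldots .$$

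For the spline risk let $v(\omega)=\sin(A\omega)/\omega$ on $|\omega|\le\pi/A$, and let $v=0$ elsewhere. Since $v^2\le\hat u^2/4$, we have $\int v^2s_\xi\le\pi A$. By the Cauchy–Schwarz inequality,

$$\Phi(s_\xi)\ge\frac{(\int v)^2}{\int v^2(s_\xi+\omega^4)}\ge\frac{4\,{\rm Si}(\pi)^2}{\pi A+(\pi^3/3-\pi/2)A^{-3}}.$$

At $A=1.7$ this exceeds $0.866\,\Phi(1)$, where $\Phi(1)=\pi/2^{1/2}$. Therefore $I_*\le0.866^{-4/3}<1.22$. ∎

*Proof of Proposition 4.* Rescale so that $I_0=1$. Then $\bar\rho=\sum_{j\ne k}|\sigma^{jk}|$. The case $\bar\rho=0$ is trivial, so assume $\bar\rho>0$.

(i) Choose $j\ne k$ with probability $|\sigma^{jk}|/\bar\rho$, independently of the pattern. Then

$$s_\xi(\omega)=1-\bar\rho\,E\cos(\omega d_{jk}).$$

This is the spectrum of a design for pairs with correlation $\bar\rho$, and it is at most $1+\bar\rho$. Both inequalities follow.

If the graph is bipartite, give its two classes the two positions of a pair. Every nonzero off-diagonal $\sigma^{jk}$ then has the lag of that pair, up to sign. Thus every pair spectrum is available, and equality holds.

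(ii) For $u\ge0$, the off-diagonal terms of (A7) are nonpositive, so (A7) is at most $\|u\|^2$. The minimax bound is (A8) with $u=K_+$.

For the spline risk we use $1/D\ge2\hat u-D\hat u^2$ with $D=s_\xi+\omega^4$. For every even $u\ge0$ in the second-order Sobolev space on $\mathbb R$, this gives

$$\Phi(s_\xi)/(2\pi)\ge2u(0)-\|u\|^2-\|u''\|^2.\tag{A9}$$

Let $f(y)=\cosh y\sin y-\sinh y\cos y$. Then

$$f'=2\sinh y\sin y,\qquad f'''=4\cosh y\cos y,\qquad f''''=-4f.$$

In particular, $f(0)=f'(0)=f'(\pi)=0$, and $f\ge0$ on $[0,\pi]$. Define

$$u(t)=\frac{f(\pi-|t|/2^{1/2})}{2^{3/2}\cosh\pi}\qquad(|t|\le2^{1/2}\pi),$$

and put $u=0$ elsewhere. This function is admissible in (A9). It satisfies $u''''+u=0$ on $(0,2^{1/2}\pi)$, with $u'(0)=0$ and $u'''(0+)=\frac12$. Integration by parts gives $\|u\|^2+\|u''\|^2=u(0)$.

The right side of (A9) is therefore $u(0)=2^{-3/2}\tanh\pi$. Since $\Phi(I)/(2\pi)=2^{-3/2}I^{-3/4}$ for a constant $I$, this proves (8).

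(iii) For pairs, $\psi_\xi(d)=\kappa_\xi(0)-\rho\kappa_\xi(d)$. By Proposition 2(i), an optimal law is concentrated on the minimisers of $\kappa_\xi$. Since $|s_\xi-1|\le\rho$, the function $\kappa_\xi$ and its first two derivatives converge to those of $2\pi K_2$ as $\rho\to0$, uniformly in $d$ and $\xi$.

By (9), the derivative of $K_2$ with respect to $y$ is a positive multiple of $e^{-y}\{y\cos y-(y+2)\sin y\}$. Its only zero in $(0,2\pi]$ is the simple zero $y_0=3.718\ldots$, at which $K_2/K_2(0)<-0.066$. For $y\ge2\pi$,

$$|K_2|/K_2(0)\le e^{-y}(2+2y/3)<0.012.$$

Thus $K_2$ has a unique, nondegenerate minimum on $[0,\infty]$, at $2^{1/2}y_0$. For small $\rho$, every $\kappa_\xi$ therefore has a unique minimiser on $[0,\infty]$, and this minimiser tends to $2^{1/2}y_0$ uniformly in $\xi$. Undoing the rescaling gives the stated distance. ∎
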